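\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{ass}{\textbf{Assumption}}

\title{\LARGE\bf Finite-time convergence of constrained model predictive
control: a proof from one scalar inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu, Yuan, Zheng and Zuo showed that model predictive control (MPC) brings a
controllable single-input linear plant of order $n$ exactly to the origin if
the quadratic stage costs are summed from step $n$ onward. Here the origin is
interior to the constraints, the initial optimal cost is finite, and the
minima are attained. This paper gives a shorter proof. In controller canonical
form, the state consists of $n$ consecutive terms of one scalar sequence, and
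each new term lowers the optimal cost by at least a fixed multiple of its
square. This one inequality shows first that the sequence tends to zero, and
then that it terminates. It also bounds the settling time. With standard
terminal conditions, the argument covers the finite-horizon implementation,
decoupled multi-input plants, and feedback linearizable single-input plants.
\end{abstract}

%==========================================================
\section{Introduction}

A discrete-time feedback is called finite-time stabilizing, or deadbeat, when
it puts the state at the origin after finitely many steps and keeps it there.
Without constraints, such feedback is well known to arise from optimization.
It is a special case of linear-quadratic regulation \cite{kucera}, and
generalized predictive control has deadbeat settings in which the cost begins
at the order of the plant \cite{clarke}.

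Under constraints, dual-mode MPC reaches a terminal set in finite time
\cite{scokaert}, and finite-time convergence can be obtained by penalizing the
distance to a suitable set \cite{anderson}. In \cite{zhu24}, the horizon is
the system dimension $n$ and only the last predicted state is penalized. Zhu,
Yuan, Zheng and Zuo \cite{zhu26} removed this restriction on the horizon by
summing the stage costs from $n$ to infinity. Their main theorem
\cite[Theorem 1]{zhu26} states that the resulting controller is recursively
feasible and converges in finite time.

The proof in \cite{zhu26}, which is the only one known to us, begins with the
usual decrease of the optimal cost \cite{keerthi,mayne}. This shows that the
$n$-step \emph{prediction} tends to zero. Four more steps lead to the
conclusion about the \emph{actual} state. The first $n$ optimal inputs are
solved for and substituted into the plant. A lemma on the deadbeat gain shows
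that the resulting system matrix is nilpotent. Convergence of stable systems
under vanishing perturbations is invoked. Finally, the optimizer near the
origin is identified with the deadbeat law, and the lemma is applied again.

In this paper, these steps are replaced by one observation: in controller
canonical form, the first coordinate of the $n$-step prediction always comes
true, whatever the controller decides later. The \emph{contributions} are as
follows.
\begin{itemize}
\item The main theorem of \cite{zhu26} is derived from the single scalar
inequality \eqref{key}. No perturbation result and no description of the
optimizer are needed. The same proof gives the finite-horizon version
\cite[Theorem 2]{zhu26}.
\item The inequality yields an explicit settling time in terms of the initial
optimal cost.
\item The argument extends to decoupled multi-input plants and to feedback
linearizable plants, under the terminal and regularity conditions stated in
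Section \ref{sec main}. The multi-input extension in \cite{zhu26} also allows
coupled blocks. That case is not covered, and Section \ref{sec coupled} shows
that it can fail.
\end{itemize}

The tools are classical. The shifted candidate is standard
\cite{keerthi,mayne}, and so is the canonical form \cite{kailath}. The
vanishing of the optimal cost near the origin is already used in \cite{zhu26}.
Deducing convergence of the state from that of a penalized output is the
detectability idea of \cite{grimm}. In \cite{kohler}, it is combined with a
normal form and a look-ahead output cost to prove exponential stability.

%==========================================================
\section{Problem Formulation}\label{sec problem}

\subsection{Notation}

We write $\|x\|$ for the Euclidean norm, $\|x\|_Q^2=x^TQx$, and $x_j$ for the
$j$th entry of $x$. A quantity predicted at time $k$ for time $k+i$ carries
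the argument $(i|k)$. An asterisk marks optimal quantities.

\subsection{Existing finite-time MPC scheme}

The plant is
\begin{equation}\label{plant}
x(k+1)=Ax(k)+bu(k),\quad x\in\mathbb R^n,\ u\in\mathbb R,
\end{equation}
with constraint sets $\mathcal X\subset\mathbb R^n$ and
$\mathcal U\subset\mathbb R$.

\begin{ass}\label{ass ctrb}
The matrix $S=[A^{n-1}b,\dots,Ab,b]$ is invertible.
\end{ass}

\begin{ass}\label{ass int}
The origin is interior to $\mathcal X$ and to $\mathcal U$.
\end{ass}

A \emph{prediction} at time $k$ is a trajectory $(x(i|k),u(i|k))_{i\ge0}$ of
\eqref{plant} with $x(0|k)=x(k)$. It is \emph{admissible} if
\begin{equation}\label{adm}
u(i|k)\in\mathcal U,\qquad x(i+1|k)\in\mathcal X
\end{equation}
for all $i\ge0$. Given positive definite weights $Q$ and $R$, the controller
of \cite{zhu26} minimizes
\begin{equation}\label{cost}
J(k)=\sum_{i=n}^{\infty}\left(\|x(i|k)\|_Q^2+\|u(i|k)\|_R^2\right)
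\end{equation}
over the admissible predictions and applies $u(k)=u^\ast(0|k)$.

The optimization is \emph{feasible} if some admissible prediction has finite
cost. As in \cite{zhu26}, every controller in this paper is defined by an
$\arg\min$, so feasible problems are understood to attain their minimum. For
\eqref{cost}, this is automatic when the constraint sets are closed (Remark
\ref{rem exist}). Any minimizer may be used.

\begin{remark}
Assumption \ref{ass int} and finiteness of the initial cost are tacit in
\cite{zhu26}, whose proof subtracts optimal costs and treats the constraints
as inactive near the origin. Neither can be dropped (Section
\ref{sec tacit}). Convexity of $\mathcal X$ and $\mathcal U$ is assumed in
\cite{zhu26} but is not needed here.
\end{remark}

\subsection{Problem statement}

The \emph{objective} is to deduce recursive feasibility and finite-time
convergence from initial feasibility, using only comparisons between the
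optimal cost and the costs of explicit predictions.

%==========================================================
\section{Main results}\label{sec main}

\subsection{Finite-time convergence with infinite control horizon}

We first recall the controller canonical form. Let $c^T$ be the first row of
$S^{-1}$, so that $c^TA^jb=0$ for $0\le j<n-1$ and $c^TA^{n-1}b=1$. Let $M$
have rows $c^T,c^TA,\dots,c^TA^{n-1}$. Then $MS$ is triangular with unit
diagonal, so $M$ is invertible. After $Mx$ is renamed $x$, the plant reads
\begin{equation}\label{canon}
x(k+1)=[x_2(k),\dots,x_n(k),\ a^Tx(k)+u(k)]^T,
\end{equation}
where $a^T=c^TA^nM^{-1}$. We use these coordinates from now on, with $Q$ and
$\mathcal X$ transformed accordingly. This changes neither the hypotheses nor
the controller.

Put $y=x_1$. Along any trajectory of \eqref{canon},
\begin{equation}\label{window}
x(k)=[y(k),y(k+1),\dots,y(k+n-1)]^T,
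\end{equation}
and likewise along any prediction. Let $\lambda>0$ be the smallest eigenvalue
of $Q$. By Assumption \ref{ass int}, there is $r>0$ such that $\|x\|\le r$
implies $x\in\mathcal X$ and $-a^Tx\in\mathcal U$.

\begin{theorem}[{\cite[Theorem 1]{zhu26}}]\label{thm inf}
Let Assumptions \ref{ass ctrb} and \ref{ass int} hold, and let the
minimization of \eqref{cost} be feasible at $k=0$. Then
\begin{enumerate}
\item[1)] it is feasible at every $k\ge0$;
\item[2)] there is a finite $T$ such that $x(k)=0$ for all $k>T$.
\end{enumerate}
\end{theorem}

\textbf{\textit{Proof:}}
1) Since $x(k+1)=x^\ast(1|k)$, deleting the first step of the optimal
prediction at time $k$ leaves an admissible prediction at time $k+1$. Its cost
is $J^\ast(k)$ without the term $i=n$. Hence feasibility persists, and
\[
\|x^\ast(n|k)\|_Q^2\le J^\ast(k)-J^\ast(k+1).
\]

2) By \eqref{window}, the last entry of the equation $x(k+1)=x^\ast(1|k)$ is
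$y(k+n)=y^\ast(n|k)$. This number is the first entry of $x^\ast(n|k)$, so
\begin{equation}\label{key}
\boxed{\ \lambda\,y(k+n)^2\le J^\ast(k)-J^\ast(k+1).\ }
\end{equation}
The right-hand sides sum to at most $J^\ast(0)$. Thus $y(k)\to0$, and
$\|x(k)\|\le r$ for all large $k$.

Whenever $\|x(k)\|\le r$, consider the prediction with
$u(i|k)=-a^Tx(i|k)$. By \eqref{canon}, it shifts zeros into the state. It
therefore stays in the ball of radius $r$, is admissible, and vanishes for
$i\ge n$. Hence
\begin{equation}\label{zero}
\|x(k)\|\le r\quad\Longrightarrow\quad J^\ast(k)=0.
\end{equation}
So for all large $k$ the right-hand side of \eqref{key} is zero, and
$y(k+n)=0$. By \eqref{window}, $x(k)=0$ for all large $k$.
\hfill$\square$

This completes the proof of the main theorem. The rest of the section collects
further consequences of the same argument.

\begin{corollary}\label{cor time}
Under the hypotheses of Theorem \ref{thm inf}, the origin is Lyapunov stable,
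and $x(k)=0$ whenever
\begin{equation}\label{time}
k\ge n(p+1),\qquad
p=\left\lceil\frac{J^\ast(0)}{\lambda r^2}\right\rceil .
\end{equation}
\end{corollary}

\textbf{\textit{Proof:}}
Adding $n$ consecutive instances of \eqref{key} gives
\begin{equation}\label{nstep}
\lambda\|x(k+n)\|^2\le J^\ast(k)-J^\ast(k+n).
\end{equation}
Suppose that $J^\ast(pn)>0$. Since $J^\ast$ is nonincreasing, \eqref{zero}
gives $\|x(jn)\|>r$ for $j=1,\dots,p$. Then \eqref{nstep} gives
$J^\ast(pn)\le J^\ast(0)-p\lambda r^2\le0$, a contradiction. So $J^\ast(k)=0$
for $k\ge pn$, and $x(k+n)=0$ for these $k$ by \eqref{nstep}.

If $\|x(0)\|\le r$, then $p=0$, so $y(k)=0$ for $k\ge n$. By \eqref{window},
$\|x(k)\|\le\|x(0)\|$ for all $k$.
\hfill$\square$

\begin{remark}
In the coordinates \eqref{canon}, $a^T$ is the deadbeat gain of \cite{zhu26},
and the perturbed closed-loop equation computed there amounts to
$y(k+n)=y^\ast(n|k)$. Here this identity is read off without computation.
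Inserting it into the cost decrease removes the need to analyze the
closed-loop dynamics.
\end{remark}

\begin{remark}\label{rem exist}
If $\mathcal X$ and $\mathcal U$ are closed, a feasible problem has a
minimizer. Along a minimizing sequence, $y(i|k)$ is fixed for $i<n$, and
$\lambda y(i|k)^2\le J(k)$ for $i\ge n$. Pass to a diagonal subsequence along
which every $y(i|k)$ converges. By \eqref{canon} and \eqref{window}, every
predicted state and input then converges. The limit is admissible by
closedness and optimal by Fatou's lemma.
\end{remark}

%----------------------------------------------------------
\subsection{Finite-horizon implementation}\label{sec finite}

Choose $K$ such that $A_K=A-bK$ has spectral radius less than one, and let $P$
solve
\begin{equation}\label{lyap}
P-A_K^TPA_K=Q+K^TRK.
\end{equation}
Let the terminal set satisfy
\begin{equation}\label{term}
0\in\mathcal X_f\subset\mathcal X,\quad
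-K\mathcal X_f\subset\mathcal U,\quad
A_K\mathcal X_f\subset\mathcal X_f .
\end{equation}
The condition $0\in\mathcal X_f$ holds for every nonempty closed
$A_K$-invariant set, including the ellipsoids used in \cite{zhu26}. For
$N\ge n$, the controller minimizes
\begin{equation}\label{costf}
\begin{split}
J_f(k)={}&\sum_{i=n}^{N-1}\left(\|x(i|k)\|_Q^2+\|u(i|k)\|_R^2\right)\\
&+\|x(N|k)\|_P^2
\end{split}
\end{equation}
over the $N$-step predictions that satisfy \eqref{adm} for $i<N$ and
$x(N|k)\in\mathcal X_f$. It applies $u(k)=u^\ast(0|k)$.

\begin{theorem}[{\cite[Theorem 2]{zhu26}}]\label{thm fin}
Let Assumptions \ref{ass ctrb} and \ref{ass int} and conditions
\eqref{lyap}--\eqref{term} hold, and let the minimization of \eqref{costf} be
feasible at $k=0$. Then
\begin{enumerate}
\item[1)] $J_f(k)=J(k)$ when the prediction is continued by $u=-Kx$ from step
$N$ on;
\item[2)] the minimization is feasible at every $k\ge0$;
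\item[3)] there is a finite $T$ such that $x(k)=0$ for all $k>T$.
\end{enumerate}
Moreover, Corollary \ref{cor time} holds with $J_f^\ast$ in place of $J^\ast$.
\end{theorem}

\textbf{\textit{Proof:}}
By \eqref{lyap}, the stage cost at a step $i\ge N$ of the continued prediction
is $\|x(i|k)\|_P^2-\|x(i+1|k)\|_P^2$. Since $x(i|k)\to0$, summation gives 1).

By 1) and \eqref{term}, the controller minimizes $J(k)$ over those admissible
infinite predictions for which
\[
x(i|k)\in\mathcal X_f,\quad u(i|k)=-Kx(i|k)\quad\text{for all } i\ge N.
\]
This condition survives deletion of the first step. It also holds for any
prediction that vanishes for $i\ge n$. So both competitors used in the proof
of Theorem \ref{thm inf} remain available. That proof, and the proof of
Corollary \ref{cor time}, apply unchanged.
\hfill$\square$

\begin{remark}
In \cite{zhu26} the horizon satisfies $N>n$. The case $N=n$ is the
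terminal-cost scheme of \cite{zhu24}.
\end{remark}

%----------------------------------------------------------
\subsection{Extension to decoupled multi-input systems}

Consider $q$ controllable single-input blocks
\begin{equation}\label{blocks}
z_j(k+1)=F_jz_j(k)+g_ju_j(k),\quad z_j\in\mathbb R^{n_j}.
\end{equation}
They share a constraint $(z,u)\in\mathcal C$, where $z$ and $u$ collect the
block states and inputs, and $\mathcal C$ is a neighborhood of the origin.
This includes constraints of the form \eqref{adm}.

For each block, choose $Q_j,R_j,K_j,P_j$ as in Section \ref{sec finite}, and a
set $\mathcal Z_{f,j}\ni0$ that is invariant under $F_j-g_jK_j$. Require the
inputs $u_j=-K_jz_j$ to satisfy the joint constraint on
$\prod_j\mathcal Z_{f,j}$. Let $N\ge\max_jn_j$, and let $J_m$ be the sum of
the block costs \eqref{costf}, with lower index $n_j$ in block $j$. The
controller minimizes $J_m$ subject to the joint constraint for $i<N$ and
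$z_j(N|k)\in\mathcal Z_{f,j}$ for all $j$.

\begin{theorem}\label{thm multi}
If this optimization for the decoupled plant \eqref{blocks} is feasible at
$k=0$, then it is feasible at every $k$, and $z(k)=0$ for all large $k$.
\end{theorem}

\textbf{\textit{Proof:}}
Put each block in the form \eqref{canon}, with first coordinate $y_j$, and
continue the predictions as in Theorem \ref{thm fin}. Let $\lambda$ be the
smallest eigenvalue among the $Q_j$. Deleting the first step preserves
feasibility and gives, as in \eqref{key},
\[
\lambda\sum_{j=1}^q y_j(k+n_j)^2\le J_m^\ast(k)-J_m^\ast(k+1).
\]
Thus $z(k)\to0$. Near the origin, shifting zeros into every block is
admissible and costs nothing. So the right-hand side is eventually zero, and
hence so is $z(k)$.
\hfill$\square$

%----------------------------------------------------------
\subsection{Extension to feedback linearizable systems}

Let $x(k+1)=f(x(k),u(k))$ with scalar input, where $f$ is continuous and
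$f(0,0)=0$. Feedback linearizability is used in the following form.

\begin{ass}\label{ass nl}
There are a compact neighborhood $\mathcal D$ of the origin, a continuous
injection $\Phi:\mathcal D\to\mathbb R^n$ with $\Phi(0)=0$, a scalar function
$\mu$, and a controllable pair $(F,G)$ such that
\[
\Phi(f(x,u))=F\Phi(x)+G\mu(x,u)
\]
whenever $x$ and $f(x,u)$ lie in $\mathcal D$. For $(x,v)$ near $(0,0)$, the
equation $\mu(x,u)=v$ has a continuous solution $u=\nu(x,v)$ with
$\nu(0,0)=0$.
\end{ass}

Let the stage cost satisfy $l(0,0)=0$ and $l(x,u)\ge\alpha(\|x\|)$, where
$\alpha$ is strictly increasing and $\alpha(0)=0$. Let $V\ge0$, $V(0)=0$ and
$0\in\mathcal X_f\subset\mathcal X\cap\mathcal D$. Suppose that a feedback
$\kappa$ satisfies, for all $x\in\mathcal X_f$,
\begin{gather*}
\kappa(x)\in\mathcal U,\qquad f(x,\kappa(x))\in\mathcal X_f,\\
V(f(x,\kappa(x)))+l(x,\kappa(x))\le V(x).
\end{gather*}
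For $N>n$, the controller minimizes
\[
J_{nl}(k)=\sum_{i=n}^{N-1}l(x(i|k),u(i|k))+V(x(N|k))
\]
subject to $u(i|k)\in\mathcal U$ and $x(i+1|k)\in\mathcal X\cap\mathcal D$ for
$i<N$, and $x(N|k)\in\mathcal X_f$.

\begin{theorem}[{cf.\ \cite[Theorem 4]{zhu26}}]\label{thm nl}
Let Assumptions \ref{ass int} and \ref{ass nl} hold, with
$l,V,\mathcal X_f,\kappa$ as above. If the minimization of $J_{nl}$ is
feasible at $k=0$, then it is feasible at every $k$, and $x(k)=0$ for all
large $k$.
\end{theorem}

\textbf{\textit{Proof:}}
Delete the first step of the optimal prediction and append one step of
$\kappa$. This proves recursive feasibility and
\begin{equation}\label{nldec}
\alpha(\|x^\ast(n|k)\|)\le J_{nl}^\ast(k)-J_{nl}^\ast(k+1).
\end{equation}
After composing $\Phi$ with a linear map, we may take $(F,G)$ in the form
\eqref{canon}. Put $y=\Phi_1(x)$. As in Theorem \ref{thm inf}, for $k\ge1$,
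\begin{equation}\label{nlwin}
\begin{split}
\Phi(x(k))&=[y(k),\dots,y(k+n-1)]^T,\\
y(k+n)&=\Phi_1(x^\ast(n|k)).
\end{split}
\end{equation}
By \eqref{nldec}, $x^\ast(n|k)\to0$, and so $\Phi(x(k))\to0$. Since
$\mathcal D$ is compact, $\Phi^{-1}$ is continuous, and $x(k)\to0$.

The feedback $u=\nu(x,-a^T\Phi(x))$ is continuous near the origin and vanishes
at the origin. From a sufficiently small state, its first $n$ steps therefore
satisfy the state and input constraints. They shift zeros into $\Phi(x)$ and
end at $x=0$, where the prediction remains at no cost. Hence
$J_{nl}^\ast(k)=0$ for all large $k$. Now \eqref{nldec} gives $x^\ast(n|k)=0$,
and \eqref{nlwin} gives $x(k)=0$, for all large $k$.
\hfill$\square$

%==========================================================
\section{Examples}

The following examples explain the restrictions in the statements above. None
of them has state constraints.

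\subsection{The two tacit hypotheses}\label{sec tacit}

Take $x(k+1)=x(k)/2+u(k)$, $\mathcal U=[0,1]$ and $x(0)=1$. The zero input has
finite cost, but every admissible input gives $x(k)\ge2^{-k}$. So it is not
enough that $\mathcal U$ contains the origin.

Take $x(k+1)=2x(k)+u(k)$, $\mathcal U=[-1,1]$ and $x(0)=1$. Admissible
trajectories exist, but all of them satisfy $x(k)\ge1$. So feasibility must
include finiteness of the cost.

\subsection{Dependence of the settling time on the initial state}

Take $x(k+1)=x(k)/2+u(k)$, $\mathcal U=[-1,1]$, $K=0$ and
$\mathcal X_f=\mathbb R$. Theorem \ref{thm fin} applies to every initial
state, and $x(k)\ge2^{-k}x(0)-2$. Under the hypotheses of that theorem, a
settling-time bound must therefore depend on $x(0)$, as \eqref{time} does. In
particular, the estimate $N+n$ suggested in a remark of \cite{zhu26} needs
further assumptions.

\subsection{Coupled multi-input blocks}\label{sec coupled}

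In \cite[Theorem 3]{zhu26}, the system matrix may be block triangular, while
the terminal conditions involve only its diagonal blocks. Consider
\begin{align*}
z_1(k+1)&=z_1(k)+z_2(k)+u_1(k),\\
z_2(k+1)&=\tfrac12z_2(k)+u_2(k),
\end{align*}
with $|u_1|\le1$, $|u_2|\le1$ and $N=2$. The choices $K_1=1$, $K_2=0$,
$\mathcal Z_{f,1}=[-1,1]$ and $\mathcal Z_{f,2}=[-7,7]$ meet those conditions.
From $z(0)=[-42,28]^T$, the zero input gives $z(2)=[0,7]^T$, so the problem is
feasible at $k=0$. However, every admissible input gives
\[
z_1(3)=7+\sum_{i=0}^2u_1(i)+\tfrac32u_2(0)+u_2(1)\ge\tfrac32 .
\]
The terminal constraint thus cannot be met at $k=1$. This is why Theorem
\ref{thm multi} is stated for decoupled blocks.

%==========================================================
\section{Conclusion}

In controller canonical form, the MPC of \cite{zhu26} fixes one new term of a
scalar sequence at each step, and the optimal cost falls by at least $\lambda$
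times the square of that term. The terms therefore tend to zero. Once $n$
consecutive terms are small, the optimal cost is zero, and no nonzero term can
follow. This proves the finite-time theorem for infinite and finite horizons
together, and it gives the settling time \eqref{time}.

The argument relies on the window structure \eqref{window}. Nonlinear plants
that are not feedback linearizable are not addressed.

\end{document}
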